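\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\Limsup}{Limsup}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hT}{\widehat{\Theta}}

\title{Strong Consistency of Fr\'echet Sample Mean Sets\\ from Cell Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet mean of a random variable in a metric space is a set of minimizers, and the Fr\'echet variance is the corresponding infimum. The main theorem of Ginestet (2012) concerns separable bounded spaces and all orders $r\geq1$. It states that, almost surely, the sample variance converges to the theoretical variance, and the Kuratowski upper limit of the sample mean sets lies in the theoretical mean set. We give a short, self-contained proof. The space is cut into countably many small cells, and both assertions follow from one inequality involving the frequencies of these cells. The only probabilistic input is the strong law of large numbers for Bernoulli trials. The proof needs no weak convergence, optimal transport, compactness or subsequences, and it allows the mean sets to be empty. It also yields the strong law for restricted Fr\'echet means.
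\end{abstract}

\section{Introduction}

An average depends on a sample only through how often each value occurs. This remains true of the mean of Fr\'echet (1948), which minimizes an average power of the distance to the data. On a finite space, such as a space of graphs, the consistency of this mean therefore comes down to the convergence of relative frequencies. Our purpose is to show that the same reasoning proves the main theorem of Ginestet (2012) in every separable bounded space.

That theorem has two parts, one for mean sets and one for variances. The first goes back to Ziezold (1977) for second-order means in separable spaces, and Sverdrup-Thygeson (1981) treated both parts in compact spaces. For mean sets, more general results, which allow unbounded metrics, are due to Sch\"otz (2022), Park and Jung (2023), and Evans and Jaffe (2024). Their proofs of the set inclusion rest on convergence of the sample criterion near each fixed point. For variances, this local convergence gives only an upper bound (Sch\"otz, 2022, Theorem 2.3 of the arXiv version). The lower bound requires control of the criterion on the whole space at once.

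Such control is usually obtained from the theory of weak convergence. Ginestet (2012) quotes the almost sure weak convergence of empirical measures (Varadarajan, 1958), and upgrades it to uniform convergence by a theorem of Ranga Rao (1962). He then treats the variances by a sandwich argument, and the mean sets by subsequences and Minkowski's inequality. The shortest alternative that we know bounds the error in the criterion by a Wasserstein distance, as Yang (2011, Section 2) does for medians. It needs the weak convergence of empirical measures too, together with the theorem relating weak and Wasserstein convergence (Villani, 2009, Theorem 6.9). For the related convergence of the optimal $k$-means criterion in separable spaces, see P\"arna (1986).

The proof below removes weak convergence from the argument. Weak convergence is a costly way of reaching cell frequencies: it must first be established, and it then applies only to cells with null boundary. The strong law for Bernoulli trials applies directly to any Borel cell. Once the frequencies converge, one inequality gives the variances and a second, deduced from it, gives the mean sets.

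The individual devices are classical. Approximation on small cells underlies the strong law of Mourier (1953), the theorem of Ranga Rao (1962) and the estimates of Dudley (1969), and the uniform law for Lipschitz functions goes back to Fortet and Mourier (1953). Applying dominated convergence to a positive part is the idea of Scheff\'e (1947). The passage from uniform convergence to minimizers is standard, and appears for instance in Yang (2011). What we offer is their arrangement into a complete proof of about half a page.

Section \ref{sec:example} shows the idea on graphs, and section \ref{sec:defs} fixes the notation. The theorem is proved in section \ref{sec:main}, and its restricted version in section \ref{sec:restricted}.

\section{Motivating Example: Graph Frequencies}\label{sec:example}

Consider the simple graphs on a fixed finite vertex set, with the Hamming distance $d$ scaled to lie in $[0,1]$. Let $p(G)$ be the probability of a graph $G$, and $p_n(G)$ its relative frequency in a sample of size $n$. Write $t^+:=\max\{t,0\}$. For every candidate mean $H$,
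\[
 \sum_G d(G,H)^r\,p(G)-\sum_G d(G,H)^r\,p_n(G)
 \leq \sum_G\big(p(G)-p_n(G)\big)^+ .
\]
The right-hand side does not involve $H$. Its terms tend to zero almost surely and are bounded by the $p(G)$, so the sum would tend to zero even if there were countably many graphs. A separable space differs from a countable one only by a rounding error, which can be made as small as we please.

\section{Sequences of Fr\'echet Sample Means}\label{sec:defs}

\subsection{Empirical and Theoretical Fr\'echet Moments}

Let $(\cX,d)$ be a separable bounded metric or pseudo-metric space, with its Borel $\sigma$-algebra. Let $X_1,X_2,\ldots$ be independent $\cX$-valued random variables with common law $\mu$, and put $\mu_n:=n^{-1}\sum_{i=1}^n\delta_{X_i}$. For a real number $r\geq1$, define
\[
 F(z):=\int_{\cX}d(x,z)^r\,d\mu(x),
 \qquad
 F_n(z):=\frac1n\sum_{i=1}^n d(X_i,z)^r .
\]
The Fr\'echet variances and mean sets of order $r$ are
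\begin{align*}
 \sigma^r&:=\inf_{z\in\cX}F(z), & \Theta^r&:=\{z\in\cX:F(z)=\sigma^r\},\\
 \hs^r_n&:=\inf_{z\in\cX}F_n(z), & \hT^r_n&:=\{z\in\cX:F_n(z)=\hs^r_n\}.
\end{align*}
On these four symbols, the superscript only records the order. The mean sets may be empty.

\subsection{Kuratowski Upper Limit}

Put $d(z,C):=\inf_{w\in C}d(z,w)$, with $d(z,\varnothing)=\infty$. For subsets $C_n$ of $\cX$, define
\[
 \Limsup_{n\to\infty}C_n:=\Big\{z\in\cX:\liminf_{n\to\infty}d(z,C_n)=0\Big\}.
\]
This is also the set $\bigcap_n\overline{\bigcup_{m\geq n}C_m}$ used by Ziezold (1977), since $z$ lies in the $n$th closure exactly when $\inf_{m\geq n}d(z,C_m)=0$.

\section{Almost Sure Consistency of Fr\'echet Sample Means}\label{sec:main}

\begin{thm}[Ginestet, 2012, Theorem 1]\label{thm:main}
Let $X_1,X_2,\ldots$ be independent and identically distributed in a separable bounded (pseudo-)metric space. With probability one, for every finite $r\geq1$,
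\[
 \hs^r_n\to\sigma^r
 \qquad\text{and}\qquad
 \Limsup_{n\to\infty}\hT^r_n\subseteq\Theta^r .
\]
\end{thm}

Rescaling $d$ affects neither assertion, so we assume that $d\leq1$. Since $t\mapsto t^r$ has slope at most $r$ on $[0,1]$, the triangle inequality gives
\begin{equation}\label{eq:lip}
 |d(x,z)^r-d(y,z)^r|\leq r\,d(x,y),\qquad x,y,z\in\cX .
\end{equation}
In particular, $F$ and $F_n$ are $r$-Lipschitz. Write $\Delta_n:=\sup_{z\in\cX}|F(z)-F_n(z)|$. The following lemma holds for every realization of the sample.

\begin{lem}\label{lem:cells}
If $(A_j)$ is a countable partition of $\cX$ into non-empty Borel sets of diameter at most $\epsilon$, then
\[
 \Delta_n\leq r\epsilon+\sum_j\big(\mu(A_j)-\mu_n(A_j)\big)^+ .
\]
\end{lem}

\begin{proof}
Fix $z$, let $f$ be either $d(\cdot,z)^r$ or $1-d(\cdot,z)^r$, and put $c_j:=\inf_{A_j}f\in[0,1]$. By \eqref{eq:lip}, we have $c_j\leq f\leq c_j+r\epsilon$ on $A_j$. Hence
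\[
 \int f\,d\mu-\int f\,d\mu_n
 \leq r\epsilon+\sum_j c_j\big(\mu(A_j)-\mu_n(A_j)\big)
 \leq r\epsilon+\sum_j\big(\mu(A_j)-\mu_n(A_j)\big)^+ .
\]
For the two choices of $f$, the left-hand side equals $\pm(F(z)-F_n(z))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each integer $k\geq1$, separability gives a cover of $\cX$ by a sequence of open balls of radius $1/(2k)$. Remove from each ball the earlier ones, and discard empty sets. This gives a Borel partition $(A_{kj})_j$ into cells of diameter at most $1/k$. There are countably many cells in all. By the strong law for Bernoulli trials, it therefore holds with probability one that
\begin{equation}\label{eq:freq}
 \mu_n(A_{kj})\to\mu(A_{kj})\qquad\text{for all $k$ and $j$.}
\end{equation}
Fix such an outcome, and any $r\geq1$.

Apply lemma \ref{lem:cells} to the $k$th partition. The $j$th term of the series tends to zero and is at most $\mu(A_{kj})$, and these bounds sum to one. By dominated convergence, $\limsup_n\Delta_n\leq r/k$. Since $k$ is arbitrary,
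\[
 |\hs^r_n-\sigma^r|\leq\Delta_n\to0 .
\]

Next, for any $\theta\in\cX$,
\begin{equation}\label{eq:sets}
 F(\theta)\leq F_n(\theta)+\Delta_n\leq\hs^r_n+r\,d(\theta,\hT^r_n)+\Delta_n ,
\end{equation}
because $F_n$ is $r$-Lipschitz and equals $\hs^r_n$ on $\hT^r_n$. (If that set is empty, the right-hand side is infinite.) When $\theta\in\Limsup_n\hT^r_n$, the right-hand side has lower limit $\sigma^r$. Thus $F(\theta)\leq\sigma^r$, that is, $\theta\in\Theta^r$.
\end{proof}

The proof is now complete. The next two remarks concern its scope.

\begin{rmk}
No minimizer is assumed to exist, and $r$ need not be an integer. Both cases belong to the statement in Ginestet (2012), although the argument written there selects points of $\Theta^r$ and $\hT^r_n$ and uses a finite binomial expansion. Orders $0<r<1$ follow by applying the theorem, with order one, to the (pseudo-)metric $d^r$. Finally, independence enters only through \eqref{eq:freq}, so the proof applies to any sequence with that property, such as a stationary ergodic one.
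\end{rmk}

\begin{rmk}\label{rmk:converse}
One might hope to shorten the proof further by avoiding a uniform law altogether. However, the assertion about variances already contains the uniform law for all Lipschitz functions. To see this, we adjoin functions to a space as new points, in the manner of Kat\v{e}tov (1988).

Let $Y_1,Y_2,\ldots$ be independent with law $\nu$ in a separable metric space $(S,\rho)$, where $\rho\leq1$. Let $\nu_n$ be their empirical measure, and put
\[
 \beta_n:=\sup\Big\{\Big|\int f\,d\nu_n-\int f\,d\nu\Big|: f\text{ is $1$-Lipschitz}\Big\}.
\]
The $1$-Lipschitz functions with $\int f\,d\nu=0$ take values in $[-1,1]$. Choose a countable family $\cL$ of them that is dense for pointwise convergence. This is possible because it suffices to have convergence on a countable dense set $D\subseteq S$, and $[-1,1]^D$ is separable and metrizable.

Let $\cX$ be the disjoint union of $\cL$ and three copies of $S$. Use the distance $\rho$ within each copy, $6$ between different copies, and $2$ between distinct members of $\cL$. Put $d(x,f):=4+f(x)$ for $f\in\cL$ and $x$ in any copy. A triangle with two vertices $x,y$ in one copy and a third vertex $f$ satisfies the triangle inequalities because $|f(x)-f(y)|\leq\rho(x,y)\leq1$. Every other triangle not contained in one copy has sides
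\[
 (\rho(x,y),6,6),\quad(6,6,6),\quad(6,s,t),\quad(2,s,t)\quad\text{or}\quad(2,2,2),
\]
with $s,t\in[3,5]$. Thus $(\cX,d)$ is a separable bounded metric space.

Let $X_i$ be $Y_i$, placed in a copy chosen independently and uniformly, and take $r=1$. Then $F=4$ on $\cL$ and $F\geq\frac23\cdot6=4$ elsewhere, so $\sigma^1=4$. On the other hand, $\hs^1_n\leq4+\inf_{f\in\cL}\int f\,d\nu_n=4-\beta_n$. Therefore
\[
 0\leq\beta_n\leq\sigma^1-\hs^1_n ,
\]
and theorem \ref{thm:main} gives $\beta_n\to0$ almost surely. Now $\beta_n$ is the first Wasserstein distance between $\nu_n$ and $\nu$, and its convergence to zero implies weak convergence (Dudley, 2002, Theorems 11.8.2 and 11.3.3). A proof that quotes either form of convergence of empirical measures is thus quoting a part of the theorem.
\end{rmk}

\section{Restricted Fr\'echet Means}\label{sec:restricted}

The restricted mean of Sverdrup-Thygeson (1981) is sought among the observations. Its theoretical counterpart is sought in the support $W$ of $\mu$. The complement of $W$ is the union of all open null sets, and by separability it is the union of countably many of them. Hence $W$ is closed and $\mu(W)=1$. Define
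\[
 \sigma^{*,r}:=\inf_{z\in W}F(z),
 \qquad
 \hs^{*,r}_n:=\min_{i\leq n}F_n(X_i).
\]
Let $\Theta^{*,r}\subseteq W$ and $\hT^{*,r}_n\subseteq\{X_1,\ldots,X_n\}$ be the sets on which these values are attained. The second strong law of Ginestet (2012) reads as follows.

\begin{thm}\label{thm:restricted}
In the setting of theorem \ref{thm:main}, for every finite $r\geq1$, with probability one,
\[
 \hs^{*,r}_n\to\sigma^{*,r}
 \qquad\text{and}\qquad
 \Limsup_{n\to\infty}\hT^{*,r}_n\subseteq\Theta^{*,r}.
\]
\end{thm}

\begin{proof}
Again take $d\leq1$. For each $k\geq1$, the open set $\{F<\sigma^{*,r}+1/k\}$ meets $W$, and so has positive probability. Almost surely, then, each of these sets contains an observation, all observations lie in $W$, and $\Delta_n\to0$. On this event, $\min_{i\leq n}F(X_i)\to\sigma^{*,r}$. This minimum differs from $\hs^{*,r}_n$ by at most $\Delta_n$, which proves the first assertion.

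As in \eqref{eq:sets}, every $\theta\in\cX$ satisfies
\[
 F(\theta)\leq\hs^{*,r}_n+r\,d(\theta,\hT^{*,r}_n)+\Delta_n .
\]
If $\theta\in\Limsup_n\hT^{*,r}_n$, it follows that $F(\theta)\leq\sigma^{*,r}$. Moreover $\theta\in W$, since $W$ is closed and contains every $\hT^{*,r}_n$. Hence $\theta\in\Theta^{*,r}$.
\end{proof}

\section{Conclusion}

In a separable bounded space, the consistency of Fr\'echet sample means and variances is a deterministic consequence of the convergence of countably many relative frequencies. Separability supplies the cells, and boundedness limits the cost of an error in their frequencies. Lemma \ref{lem:cells} takes the place of the theorems of Varadarajan and Ranga Rao, or of their Wasserstein counterpart, and inequality \eqref{eq:sets} takes the place of the subsequence argument. Remark \ref{rmk:converse} shows that the one substantial step that remains, a uniform law of large numbers, is contained in the theorem itself.

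\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Dudley, R. M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 40--50.
\item Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.
\item Evans, S. N. and Jaffe, A. Q. (2024). Limit theorems for Fr\'echet mean sets. \emph{Bernoulli} 30, 419--447. arXiv:2012.12859.
\item Fortet, R. and Mourier, E. (1953). Convergence de la r\'epartition empirique vers la r\'epartition th\'eorique. \emph{Ann. Sci. \'Ecole Norm. Sup.} 70, 267--285.
\item Fr\'echet, M. (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \emph{Ann. Inst. H. Poincar\'e} 10, 215--310.
\item Ginestet, C. E. (2012). Strong consistency of Fr\'echet sample mean sets for graph-valued random variables. arXiv preprint.
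\item Kat\v{e}tov, M. (1988). On universal metric spaces. In \emph{General Topology and its Relations to Modern Analysis and Algebra VI}, 323--330. Heldermann.
\item Mourier, E. (1953). \'El\'ements al\'eatoires dans un espace de Banach. \emph{Ann. Inst. H. Poincar\'e} 13, 161--244.
\item Park, J. and Jung, S. (2023). Generalized Fr\'echet means with random minimizing domains and its strong consistency. arXiv:2311.10958.
\item P\"arna, K. (1986). Strong consistency of $k$-means clustering criterion in separable metric spaces. \emph{Tartu Riikl. \"Ul. Toimetised} 733, 86--96.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\item Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. \emph{Ann. Math. Statist.} 18, 434--438.
\item Sch\"otz, C. (2022). Strong laws of large numbers for generalizations of Fr\'echet mean sets. \emph{Statistics} 56, 34--52. arXiv:2012.12762.
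\item Sverdrup-Thygeson, H. (1981). Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. \emph{Ann. Statist.} 9, 141--145.
\item Varadarajan, V. S. (1958). On the convergence of sample probability distributions. \emph{Sankhy\=a} 19, 23--26.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Yang, L. (2011). Some properties of Fr\'echet medians in Riemannian manifolds. arXiv:1110.3899.
\item Ziezold, H. (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In \emph{Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, vol.~A, 591--602. Reidel.
\end{list}

\end{document}
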